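# Short Proofs of No-Gap Second-Order Conditions with Directional Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christof and Wachsmuth characterized quadratic growth in constrained optimization by the positivity of the Hessian plus a directional curvature term. We give short, self-contained proofs of their abstract theorem and of its explicit form for bang-bang problems, both under the original hypotheses. The abstract theorem is read off from a sequence that realizes the best growth constant. In the bang-bang case, one family of controls and one change of variables give both bounds for the curvature.

## 1. Introduction

The purpose of this note is to simplify the second-order theory of Christof and Wachsmuth [3] for the problem

$$\text{Minimize } J(x)\quad\text{subject to } x\in C. \tag{P}$$

Their main theorem [3, Theorem 4.5] says that $J$ grows quadratically at a stationary point if and only if its Hessian plus a curvature term $Q$ is positive in all nonzero critical directions. The greater part of the technical work goes into its explicit form for bang-bang controls [3, Theorem 6.12], where $Q$ becomes a surface integral. We prove both results using only textbook functional analysis and integration theory.

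The savings differ in size. For the abstract theorem, we work with the best growth constant and regard $Q$ as a function on the whole space. The argument by contradiction, the second-order corrections and the estimates that place the limit direction in the critical cone then disappear. The two cases of the necessary condition merge. The compactness mechanism is still the classical one, so the gain here is one of economy and not a new principle.

For bang-bang problems the reduction is substantial. In [3], the lower bound for $Q$ rests on a second-order expansion of the $L^1$-norm, which for $d>1$ is imported from work of Christof and Meyer. The upper bound needs a separate construction of recovery sequences in charts, their gluing, and a semicontinuity lemma for $Q$. We obtain both bounds from the controls $-\operatorname{sign}(\varphi-tv)$, where $\varphi$ is the gradient of $J$. Their feasibility gives the upper bound, and their optimality for a linear problem gives the lower bound. A single substitution yields all the limits involved. Finally, we apply density to the necessary condition, which is norm continuous, so $Q$ never has to be computed on its whole domain.

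Several ingredients come from earlier work. The normalization and compactness argument is that of [5, Theorem 13.24] and [3]. The extension of $Q$ to the whole space is the weak-$\star$ second subderivative of [4], and no-gap conditions in that language are developed in [1, 6]. The closest later treatment of the bang-bang theorem is by D. and G. Wachsmuth [6], who compute second subderivatives of more general integral functionals through the convex pre-conjugate. The weak derivative of the sign function is known from [6, Theorem 3.4] and [7, Corollary 2.2]. Lemma 5.3 below is a variant that also gives the second-order limit we need. That difference quotients of perturbed solutions form recovery sequences was observed in [4, Theorem 2.7]. Lemma 5.2 follows [2, Proposition 2.7], and the duality step in Proposition 5.4 follows [3, Lemma 6.8, Proposition 6.9]. None of these results is assumed below. Our contribution is the shorter route through them.

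Sections 2 and 3 fix the setting and define $Q$. Section 4 proves the abstract theorem, and Section 5 treats bang-bang problems. Section 6 concludes.

## 2. Notation and Standing Assumptions

Let $X$ be the dual of a separable Banach space $Y$. We write $\|\cdot\|$ for the norm of $X$ and $\langle\cdot,\cdot\rangle$ for the pairing of $Y$ with $X$. Fix a closed set $C\subset X$, a point $\bar x\in C$ and a function $J:C\to\mathbb R$. Weak-$\star$ (semi)continuity is only needed along sequences.

**Definition 2.1.** A sequence $(t_k,h_k)$ in $(0,\infty)\times X$ is *admissible for* $h\in X$ if

$$t_k\searrow0,\qquad h_k\overset{\star}{\rightharpoonup}h,\qquad \bar x+t_kh_k\in C\ \text{ for all }k.$$

The weak-$\star$ tangent cone $\mathcal T$ is the set of all $h$ that have an admissible sequence.

Along an admissible sequence, $h_k$ is bounded, so $\bar x+t_kh_k\to\bar x$ in norm.

**Assumption 2.2 (Expansion and Stationarity).** We are given $\varphi=J'(\bar x)\in Y$ and a bounded bilinear form $J''(\bar x)$ on $X$. Put $q(h):=J''(\bar x)(h,h)$.

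(i) Every admissible sequence satisfies

$$\frac{J(\bar x+t_kh_k)-J(\bar x)}{t_k^2/2}=a_k+q(h_k)+o(1),\qquad\text{where } a_k:=\frac{2\langle\varphi,h_k\rangle}{t_k}. \tag{2.1}$$

(ii) We have $\langle\varphi,h\rangle\ge0$ for all $h\in\mathcal T$.

These are [3, Assumption 4.1] and the first-order condition $J'(\bar x)\in-\mathcal N_C^\star(\bar x)$ of [3]. The symbol $a_k$ always refers to the admissible sequence at hand. The critical cone is $\mathcal K:=\{h\in\mathcal T:\langle\varphi,h\rangle=0\}$.

We consider the inequality

$$J(x)\ge J(\bar x)+\frac c2\|x-\bar x\|^2\qquad\text{for all }x\in C\text{ with }\|x-\bar x\|\le\varepsilon, \tag{2.2}$$

and speak of *quadratic growth* if it holds for some $c,\varepsilon>0$.

## 3. The Curvature Functional

**Definition 3.1.** For $h\in X$, set

$$Q(h):=\inf\Big\{\liminf_{k\to\infty}a_k : (t_k,h_k)\text{ admissible for }h\Big\}\in[-\infty,\infty].$$

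For $h\in\mathcal K$, the substitution $h_k=h+\frac12t_kr_k$ gives $a_k=\langle\varphi,r_k\rangle$. Thus $Q$ agrees on $\mathcal K$ with the functional $Q_C^{\bar x,\varphi}$ of [3, Definition 3.1]. Moreover,

$$Q(h)=+\infty\qquad\text{for }h\notin\mathcal K. \tag{3.1}$$

Indeed, such an $h$ either has no admissible sequence or satisfies $\langle\varphi,h\rangle>0$, which forces $a_k\to+\infty$.

In this notation, the Mosco regularity condition and the non-degeneracy condition of [3] read as follows.

**(MRC)** Every $h\in\mathcal K$ has an admissible sequence with $\|h_k-h\|\to0$ and $a_k\to Q(h)$.

**(NDC)** Every sequence admissible for $0$ with $\|h_k\|=1$ satisfies $\liminf_k\,(a_k+q(h_k))>0$.

## 4. The Abstract Second-Order Conditions

**Theorem 4.1 (Necessary Condition).** *Let $q$ be weak-$\star$ upper semicontinuous, or let (MRC) hold. If (2.2) holds with $c\ge0$ and $\varepsilon>0$, then*

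$$Q(h)+q(h)\ge c\|h\|^2\qquad\text{for all }h\in X.$$

*Proof.* By (3.1), we may assume $h\in\mathcal K$. Under either hypothesis, the infimum defining $Q(h)$ is unchanged if we only use admissible sequences with $\limsup_k q(h_k)\le q(h)$. For these, (2.1), (2.2) and the weak-$\star$ lower semicontinuity of the norm give

$$\liminf_k a_k\ge\liminf_k\big(c\|h_k\|^2-q(h_k)\big)\ge c\|h\|^2-q(h).\qquad\square$$

**Theorem 4.2 (Sufficient Condition).** *Let $q$ be weak-$\star$ lower semicontinuous and let (NDC) hold. Then quadratic growth follows from*

$$Q(h)+q(h)>0\qquad\text{for all }h\in\mathcal K\setminus\{0\}. \tag{4.1}$$

*Proof.* We may assume that $\bar x$ is not isolated in $C$. The claim is that

$$\gamma:=\liminf_{C\setminus\{\bar x\}\ni x\to\bar x}\frac{J(x)-J(\bar x)}{\|x-\bar x\|^2/2}\in[-\infty,\infty]$$

is positive. Take a sequence realizing $\gamma$ and write it as $\bar x+t_kh_k$ with $t_k>0$ and $\|h_k\|=1$. By the Banach–Alaoglu theorem, a subsequence is admissible for some $h$, and along it $\gamma=\lim_k(a_k+q(h_k))$ by (2.1). If $h=0$, then $\gamma>0$ by (NDC). If $h\neq0$, then $\gamma\ge Q(h)+q(h)>0$ by lower semicontinuity, (4.1) and (3.1). $\square$

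Together, the two statements give the main theorem of [3].

**Theorem 4.3 (No-Gap Condition; [3, Theorem 4.5]).** *Let $q$ be weak-$\star$ lower semicontinuous and let (NDC) hold. Suppose also that $q$ is weak-$\star$ upper semicontinuous or that (MRC) holds. Then (4.1) is equivalent to quadratic growth.*

**Remark 4.4.** Assumption 2.2(ii) is no restriction in Theorem 4.1. At a local minimizer, (2.1) bounds $a_k$ from below, so $\langle\varphi,h\rangle=\lim_k t_ka_k/2\ge0$ for $h\in\mathcal T$. Hence [3, Theorems 4.2–4.4] are covered as well.

## 5. The Explicit Condition for Bang-Bang Problems

We keep Assumption 2.2 and specialize the spaces.

**Assumption 5.1 (Bang-Bang Setting).** The set $\Omega\subset\mathbb R^d$ is open and bounded, $Y=C_0(\Omega)$, and $X=\mathcal M(\Omega)$ is the space of finite signed Radon measures. We regard $L^1(\Omega)$ isometrically as a subspace of $X$ and take

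$$C=\{x\in L^\infty(\Omega):|x|\le1\text{ a.e.}\}.$$

Further, $\varphi\in C_0(\Omega)\cap C^1(\Omega)$, and $\nabla\varphi\ne0$ on $\mathcal Z:=\{z\in\Omega:\varphi(z)=0\}$.

The set $\mathcal Z$ is a relatively closed $C^1$ hypersurface in $\Omega$. It is therefore null for the Lebesgue measure $\mathcal L^d$, and

$$\mu:=\frac{2}{|\nabla\varphi|}\,\mathcal H^{d-1}|_{\mathcal Z}$$

is finite on compact subsets of $\Omega$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Since $\mu$ is a Radon measure, $C_c(\Omega)$ is dense in $W:=L^1(\mu)\cap L^2(\mu)$ for the norm $\|\cdot\|_1+\|\cdot\|_2$.

By convexity, $C-\bar x\subset\mathcal T$. So $\bar x$ minimizes $\langle\varphi,\cdot\rangle$ on $C$, which means that $\bar x=-\operatorname{sign}\varphi$ a.e. Non-degeneracy is governed by the constant

$$K(\varphi):=\frac14\liminf_{s\searrow0}\frac{s}{\mathcal L^d(\{|\varphi|\le s\})}\in[0,\infty].$$

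**Lemma 5.2.** *If $K(\varphi)>0$ and $q$ is weak-$\star$ lower semicontinuous, then (NDC) holds.*

*Proof.* As $K(\varphi)>0$ and $\Omega$ is bounded, there is an $L>0$ with $\mathcal L^d(\{|\varphi|\le s\})\le Ls$ for all $s>0$. Let $(t_k,h_k)$ be as in (NDC). Feasibility gives $\varphi h_k\ge0$ and $|h_k|\le2/t_k$ a.e. Hence

$$\langle\varphi,h_k\rangle\ge s\int_{\{|\varphi|>s\}}|h_k|\,dz\ge s\Big(1-\frac{2Ls}{t_k}\Big).$$

The choice $s=t_k/(4L)$ yields $a_k\ge1/(4L)$, while $\liminf_kq(h_k)\ge q(0)=0$. $\square$

The next lemma is the only geometric computation we need.

**Lemma 5.3 (Thin Layers).** *Let $F:\Omega\times\mathbb R\to\mathbb R$ be a bounded Borel function with compact support. Suppose that, for each $z\in\mathcal Z$, the function $F(\cdot,s)$ is continuous at $z$ for almost every $s$. Then*

$$\lim_{t\searrow0}\frac1t\int_\Omega F\Big(z,\frac{\varphi(z)}t\Big)\,dz=\frac12\int_{\mathcal Z}\int_{\mathbb R}F(z,s)\,ds\,d\mu(z). \tag{5.1}$$

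*Proof.* Both sides are linear in $F$. By a finite partition of unity in $z$ and the inverse function theorem, we may assume that $F$ has compact support in $U\times\mathbb R$, where the open set $U\subset\Omega$ is of one of two kinds.

In the first case, $U\cap\mathcal Z=\emptyset$. Then $|\varphi|$ has a positive lower bound on the projection of the support of $F$ to $U$, and both integrals vanish for small $t$.

In the second case, after a permutation of coordinates, $z\mapsto(z_1,\dots,z_{d-1},\varphi(z))$ is a $C^1$ diffeomorphism of $U$ onto an open set $V$. Let $\Psi$ be its inverse and put

$$f(y,r,s):=\frac{F(\Psi(y,r),s)}{|\partial_d\varphi(\Psi(y,r))|}\quad\text{for }(y,r)\in V,$$

with $f:=0$ elsewhere. This function is bounded and has compact support in $V\times\mathbb R$. For each $y$, we have $f(y,ts,s)\to f(y,0,s)$ for almost every $s$. The substitution $z=\Psi(y,ts)$ and dominated convergence give

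$$\frac1t\int_\Omega F\Big(z,\frac{\varphi(z)}t\Big)\,dz=\iint f(y,ts,s)\,ds\,dy\;\longrightarrow\;\iint f(y,0,s)\,ds\,dy.$$

The map $y\mapsto\Psi(y,0)$ parametrizes $\mathcal Z\cap U$ as a graph with area element $|\nabla\varphi|\,|\partial_d\varphi|^{-1}dy$. So the limit is the right-hand side of (5.1). For $d=1$, the variable $y$ is absent and $\mathcal H^0$ is the counting measure. $\square$

**Proposition 5.4 (Curvature Bounds).**

(i) *For $v\in C_c(\Omega)$, we have $Q(v\mu)\le\|v\|_2^2$.*

(ii) *If $Q(h)<\infty$, then $h=w\mu$ for some $w\in W$ with $\|w\|_2^2\le Q(h)$.*

*Proof.* Fix $v\in C_c(\Omega)$. For $t>0$, define $p_t$ by

$$\bar x+tp_t=-\operatorname{sign}(\varphi-tv)\in C. \tag{5.2}$$

Then $p_t(z)=t^{-1}P(z,\varphi(z)/t)$, where $P(z,s):=\operatorname{sign}s-\operatorname{sign}(s-v(z))$. Apart from the endpoints, $P(z,\cdot)$ equals $2\operatorname{sign}v(z)$ between $0$ and $v(z)$ and vanishes elsewhere. Hence

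$$\int_{\mathbb R}P(z,s)\,ds=2v(z),\qquad\int_{\mathbb R}sP(z,s)\,ds=v(z)^2.$$

The function $P$ is bounded and compactly supported, and $P(\cdot,s)$ is continuous at $z$ whenever $s\neq v(z)$. Apply Lemma 5.3 to $F=\psi(z)P$ with $\psi\in C_0(\Omega)$, and to $F=2sP$. This gives

$$p_t\overset{\star}{\rightharpoonup}v\mu,\qquad\frac{2\langle\varphi,p_t\rangle}{t}\to\|v\|_2^2\qquad\text{as }t\searrow0, \tag{5.3}$$

which proves (i).

For (ii), note that the control (5.2) minimizes $\langle\varphi-tv,\cdot\rangle$ on $C$. Every sequence admissible for $h$ therefore satisfies $\langle\varphi-t_kv,\,h_k-p_{t_k}\rangle\ge0$, that is,

$$a_k\ge\frac{2\langle\varphi,p_{t_k}\rangle}{t_k}+2\langle v,h_k-p_{t_k}\rangle.$$

Passing to the limit with (5.3), we get

$$Q(h)\ge2\langle v,h\rangle-\|v\|_2^2\qquad\text{for all }v\in C_c(\Omega).$$

Replacing $v$ by its real multiples shows that $Q(h)\ge0$ and $\langle v,h\rangle^2\le Q(h)\|v\|_2^2$. The Riesz representation theorem in $L^2(\mu)$ now provides a $w$ with $\|w\|_2^2\le Q(h)$ and $\langle v,h\rangle=\int vw\,d\mu$ for all $v\in C_c(\Omega)$. Thus $h=w\mu$, and $w\in L^1(\mu)$ because $h$ has finite variation. $\square$

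**Theorem 5.5 (Explicit No-Gap Condition; [3, Theorem 6.12]).** *Let Assumptions 2.2 and 5.1 hold, let $q$ be weak-$\star$ continuous, and let $K(\varphi)>0$. Then quadratic growth in $L^1(\Omega)$ holds if and only if*

$$\frac12\int_{\mathcal Z}g^2|\nabla\varphi|\,d\mathcal H^{d-1}+q\big(g\mathcal H^{d-1}|_{\mathcal Z}\big)>0$$

*for all nonzero $g\in L^1(\mathcal Z,\mathcal H^{d-1})\cap L^2(\mathcal Z,|\nabla\varphi|\mathcal H^{d-1})$.*

*Proof.* The substitution $g=2w/|\nabla\varphi|$ turns the condition into

$$\|w\|_2^2+q(w\mu)>0\qquad\text{for all }w\in W\setminus\{0\}. \tag{5.4}$$

By Proposition 5.4(ii), (5.4) implies (4.1). Quadratic growth then follows from Lemma 5.2 and Theorem 4.2.

Conversely, assume (2.2) with $c,\varepsilon>0$. Theorem 4.1 and Proposition 5.4(i) give

$$\|v\|_2^2+q(v\mu)\ge c\|v\|_1^2\qquad\text{for all }v\in C_c(\Omega).$$

Both sides are continuous in the norm of $W$. The inequality therefore extends to $W$, which gives (5.4). $\square$

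**Remark 5.6.** The same tools give two further facts.

(i) The full curvature formula of [3, Theorem 6.11] holds, namely $Q(w\mu)=\|w\|_2^2$ for all $w\in W$. To see this, take $v_n\in C_c(\Omega)$ with $v_n\to w$ in $W$, and a dense sequence $(\psi_i)$ in $C_0(\Omega)$. By (5.3) and Lemma 5.3 with $F=|P|$, we can choose $t_n\searrow0$ such that the functions $h_n:=p_{t_n}$ built from $v_n$ satisfy

$$\|h_n\|\le\|v_n\|_1+1,\qquad a_n\le\|v_n\|_2^2+\tfrac1n,\qquad|\langle\psi_i,h_n-v_n\mu\rangle|\le\tfrac1n\quad(i\le n).$$

This sequence is admissible for $w\mu$, so $Q(w\mu)\le\|w\|_2^2$. Proposition 5.4(ii) gives equality.

(ii) Under the other hypotheses of Theorem 5.5, the condition $K(\varphi)>0$ is necessary for quadratic growth. Suppose $K(\varphi)=0$. Choose $s_k\searrow0$ such that the sets $A_k:=\{|\varphi|\le s_k\}$ have measures $m_k>0$ with $s_k/m_k\to0$. Then $t_k:=2m_k\searrow0$, since $\mathcal Z$ is null. The functions $h_k:=m_k^{-1}\mathbf 1_{A_k}\operatorname{sign}\varphi$ satisfy

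$$\bar x+t_kh_k\in C,\qquad\|h_k\|=1,\qquad0\le a_k\le s_k/m_k.$$

For $\psi\in C_c(\Omega)$, Lemma 5.3 with $F=|\psi(z)|\mathbf 1_{[-1,1]}(s)$ gives $\langle\psi,h_k\rangle=O(s_k/m_k)$. Hence $h_k\overset{\star}{\rightharpoonup}0$, and the quotient in (2.1) tends to $0$. This rules out quadratic growth.

## 6. Conclusion

The abstract no-gap theorem requires one weak-$\star$ convergent subsequence and the expansion (2.1). Its bang-bang form requires, in addition, a level-set estimate, the limit (5.1) and a comparison with the controls (5.2). The regularity of $\varphi$ is used only to ensure that $\mathcal Z$ is null and that (5.1) holds with a Radon measure $\mu$. These are the points to revisit for less regular gradients.
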